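\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\acs}{\mathcal{A}}
\newcommand{\ins}{\mathcal{N}}
\newcommand{\lvs}{\mathcal{L}}
\newcommand{\pols}{\mathcal{P}}
\newcommand{\fin}{\mathcal{Z}}
\newcommand{\mks}{\mathcal{B}}
\newcommand{\ch}[1]{\mathcal{C}(#1)}
\newcommand{\ops}{\mathcal{S}}
\newcommand{\indi}[1]{\llbracket #1\rrbracket}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Nin}{N^{\mathrm{in}}}
\newcommand{\Nout}{N^{\mathrm{out}}}
\newcommand{\alg}{\textsc{SwapEFG}}

\title{The Minimax Linear-Swap Regret of an Extensive-Form Game\\ with Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

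\begin{abstract}
We study a learner that repeatedly plays an extensive-form game against an adaptive adversary, seeing only its own information sets and its final loss. Its performance is measured by linear-swap regret, which compares its play with the best linear transformation of that play. We show that on every game tree the minimax linear-swap regret is $\min\{T,\sqrt{XAT}\}$, up to factors polylogarithmic in $A$. Here $T$ is the number of trials, $A$ is the total number of the learner's actions, and $X\leq A$ is the largest number of leaves that remain reachable once the opponents' moves are fixed. The upper bound holds with high probability and does not depend on the depth. It is attained by an algorithm with closed-form updates and a per-trial time of $\mathcal{O}(A^3)$. With a single information set, the result says that the minimax swap regret of the $k$-armed bandit against adaptive adversaries is $\tilde{\Theta}(k\sqrt{T})$ for $T\geq k^2$.
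\end{abstract}

\section{Introduction}

A learner plays an extensive-form game with perfect recall for $T$ trials. On trial $t$ it picks a policy $x_t$, written in sequence form, and an adversary picks the behaviour of chance and of the other players. The adversary's choice determines a vector $c_t$ such that any policy $x$ has expected loss $\ip{c_t}{x}$. The learner never sees $c_t$. It sees only the information sets (\emph{infosets}) that it passes through and the loss at the end of the play.

We measure the learner by its \emph{linear-swap regret}:
\[
R:=\max_{\phi}\sum_{t\in[T]}\ip{c_t}{x_t-\phi(x_t)}
\]
where $\phi$ ranges over the linear maps that send policies to policies. When this is small for every player, the players' average play is an approximate \emph{linear correlated equilibrium} \cite{FP23}, a refinement of extensive-form correlated equilibrium. To our knowledge, the existing algorithms for this regret in general games need to see $c_t$. With bandit feedback the optimal rate was left open even for a single infoset, where $R$ is the classical swap regret \cite{BM07,Ito20}.

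We determine the rate for every tree. Let $A$ be the total number of the learner's actions and let $X$ be the largest number of leaves that the learner can reach against fixed moves of its opponents. Our algorithm, \alg, guarantees with probability $1-\delta$ that:
\[
R\in\mathcal{O}\left(\sqrt{XAT\ln(A/\delta)}\right).
\]
Conversely, take any tree from which forced moves have been removed and on which the adversary controls the losses. Every learner can then be made to suffer:
\[
\E[R]\in\Omega\left(\frac{\min\{T,\sqrt{XAT}\}}{(\ln A)^4}\right).
\]
For example, in a Bayesian game with $n$ types and $k$ actions the rate is $k\sqrt{nT}$. When binary decisions alternate with binary observations, $X$ is of order $\sqrt{A}$ and the rate is $A^{3/4}\sqrt{T}$.

Our starting point is the analysis of \textsc{TrackEFG} by Pasteris, Savani and Turocy \cite{PST26}. They give each action $a$ a weight $1/\beta(a)$, chosen so that the actions used by any one strategy have total weight exactly one. Each switch of the comparator then costs one unit, however large the new strategy is, which leads to a dependence of $\sqrt{KAT}$ for $K$ switches. We use the same weights when the comparator switches according to the learner's own strategy rather than according to time. A linear map can be implemented by asking questions about the learner's strategy, and each possible answer starts a new continuation. We show that all these continuations together have weight at most $X$, however the questions are interleaved with the play. The lower bound shows that this accounting is tight: it forces the learner's strategy to reveal the time, after which a linear map can imitate a comparator with order $X$ switches.

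\subsection{Related Work}

For the $k$-armed bandit, \cite{BM07} obtained a swap regret of $\tilde{\mathcal{O}}(k^{3/2}\sqrt{T})$ and \cite{Sto05} obtained $\tilde{\mathcal{O}}(k\sqrt{T})$. The work \cite{Ito20} gave an efficient algorithm with pseudo-regret $\mathcal{O}(k\sqrt{T})$, together with a lower bound of $\Omega(\sqrt{kT\ln k})$ that already holds with full information. We know of no larger lower bound for bandit feedback. Ours closes the gap of $\sqrt{k}$, up to logarithms, for the expected swap regret against adaptive adversaries. We make no such claim for oblivious adversaries or for pseudo-regret.

Linear-swap regret in extensive-form games was first minimised in polynomial time by \cite{FP23}, with full information and regret $\mathcal{O}(A^2\sqrt{T})$; see \cite{Fuj23} for Bayesian games. The work \cite{ZFS24} identified the linear maps with \emph{untimed communication deviations} and used this to give a faster algorithm. We rely on that identification. General convex sets were treated by \cite{DFF25} and \cite{AFF26}, and the latter shows that the worst-case rate in dimension $d$ is of order $d\sqrt{T}$. All of these works assume full information. Even so, our bound is smaller than $A\sqrt{T}$ whenever $X\ln A$ is small compared with $A$. Faster rates are available in self-play \cite{PM26}, which is a different question from the adversarial one studied here.

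With bandit feedback, external regret in extensive-form games has been studied in \cite{KMMV21,BJMY22,FMK23} and switching regret in \cite{PST26}. Weighting a dilated entropy by subtree sizes goes back to \cite{BJMY22,FMK23}; we use the weights of \cite{PST26}. The works \cite{BJMSY22,SMB22} learn extensive-form correlated equilibria from bandit feedback. Their deviations can consult only the recommendations on the path being played, whereas a linear map can consult any branch of the tree. Competing with all non-linear maps takes exponentially many trials \cite{DFG24}; see \cite{KPMP26} for a bandit algorithm in that regime.

We borrow three further tools. The first is the fixed-point construction of \cite{BM07,GGM08}, and the second is implicit exploration \cite{Neu15}. The third is a hierarchy of nested time blocks with random omissions, which comes from the full-information lower bounds of \cite{PR24,DDFG24}.

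\subsection{Definitions}

We write $[j]:=\{1,\dots,j\}$ and $s_+:=\max\{s,0\}$. The indicator of a statement $E$ is denoted by $\indi{E}$. In a rooted tree, each node counts as its own ancestor and its own descendant. Running times count arithmetic operations, exponentials and logarithms.

\section{The Game}

As in \cite{PST26}, we describe the game from the learner's side only. It is a finite rooted tree whose nodes are divided into \emph{actions} $\acs$, \emph{infosets} $\ins$ and \emph{leaves} $\lvs$, together with a loss function $\lambda:\lvs\to[0,1]$. A node $w$ has children $\ch{w}$ and, unless it is the root, a parent $p(w)$. The children of an infoset are actions. Each action has at least one child, and its children are infosets or leaves. For $a\in\acs$ we put $\ins(a):=\ch{a}\cap\ins$, and we call $a$ \emph{final} if $\ins(a)=\emptyset$. We adopt two conventions:
\begin{itemize}
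\item The root $r$ is a non-final action, which stands for the empty sequence of moves.
\item Every infoset has at least two children. A forced move can be deleted, with its children attached to the preceding action, without changing the learner's choices.
\end{itemize}
Let $A:=|\acs|$. Define $\chi$ from the bottom of the tree upwards by:
\[
\chi(a):=\max\big(\{1\}\cup\{\chi(v)\,|\,v\in\ins(a)\}\big)\quad(a\in\acs),\qquad
\chi(v):=\sum_{a\in\ch{v}}\chi(a)\quad(v\in\ins)
\]
and let $X:=\chi(r)$, so that $2\leq X\leq A$.

A \emph{pure environment} $\mu$ selects a child $\mu(a)$ of each action $a$. A play against $\mu$ starts at $r$. From an action $a$ it moves to $\mu(a)$. At an infoset the learner is shown that infoset and chooses one of its children. At a leaf the learner is shown, and suffers, the loss of that leaf. Thus $X$ is the largest number of leaves reachable under one pure environment. An \emph{environment} is a distribution over pure environments, from which one is drawn at the start of the play.

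The set of \emph{policies} is:
\[
\pols:=\Big\{x\in[0,1]^{\acs}\,\Big|\,x(r)=1\text{ and }\sum_{a\in\ch{v}}x(a)=x(p(v))\text{ for all }v\in\ins\Big\}.
\]
A learner following $x$ takes $a\in\ch{v}$ at $v$ with probability $x(a)/x(p(v))$.

The \emph{loss vector} of a pure environment $\mu$ has entry $\lambda(\mu(a))$ at each action $a$ that is reachable under $\mu$ and has $\mu(a)\in\lvs$. Its other entries are zero. The loss vector $c$ of an environment is the corresponding average. If the learner follows $x$, its last action is $z$ and its loss is $\ell$, then:
\begin{equation}\label{eq:unb}
\E[\indi{z=a}\ell]=x(a)c(a)\qquad\text{for all }a\in\acs.
\end{equation}
In particular its expected loss is $\ip{c}{x}\in[0,1]$.

\section{The Problem and Results}

The learner is given $T$ and the tree of its infosets and actions. On trial $t\in[T]$ the adversary chooses an environment, with loss vector $c_t$, and the learner chooses $x_t\in\pols$. Both choices may be randomised and may depend on the earlier plays. One play then takes place. We denote its last action by $z_t$ and its loss by $\ell_t$.

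Let $\Phi$ be the set of linear maps $\phi:\mathbb{R}^{\acs}\to\mathbb{R}^{\acs}$ with $\phi(\pols)\subseteq\pols$. Since $x(r)=1$ on $\pols$, this covers the affine maps too. The linear-swap regret is:
\[
R:=\max_{\phi\in\Phi}\sum_{t\in[T]}\ip{c_t}{x_t-\phi(x_t)}.
\]

\begin{theorem}\label{th:up}
Let $\delta\in(0,1)$ and $\iota:=\ln(2A^2/\delta)$. Against any adversary, with probability at least $1-\delta$, \alg\ has:
\[
R\leq 6\sqrt{XAT\iota}\,.
\]
It uses $\mathcal{O}(A^3)$ time per trial and $\mathcal{O}(A^2)$ space.
\end{theorem}

\begin{proof}
This is proved in Section \ref{sec:ana}.
\end{proof}

A lower bound needs the adversary to have some control over the loss. Subject to this, the next theorem holds for a tree of any shape.

\begin{theorem}\label{th:low}
There is a universal constant $C>0$ with the following property. Take any game in which each final action has a child of loss $0$ and a child of loss $1$, and take any $T\geq1$. There is an adversary against which every learner has:
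\[
\E[R]\geq\frac{\min\{T,\sqrt{XAT}\}}{C\ln(A)(\log_2X)^3}\,.
\]
\end{theorem}

\begin{proof}
This is proved in Section \ref{sec:low}.
\end{proof}

A distribution over pure strategy profiles is an \emph{$\epsilon$-linear correlated equilibrium} if no player can reduce its expected loss by more than $\epsilon$ by applying a map in $\Phi$ to its own strategy.

\begin{corollary}
Suppose that each player $i\in[N]$ of a perfect-recall game with losses in $[0,1]$ runs \alg\ with confidence parameter $\delta/N$, for:
\[
T\geq\frac{36}{\epsilon^2}\max_{i\in[N]}X_iA_i\ln(2NA_i^2/\delta)
\]
plays. Draw $t$ uniformly from $[T]$, and then draw the players' strategies independently from their policies on trial $t$. With probability at least $1-\delta$ over the plays, this distribution is an $\epsilon$-linear correlated equilibrium.
\end{corollary}

\begin{proof}
By linearity and independence, the most that a player can gain is its value of $R/T$. Apply Theorem \ref{th:up} to each player.
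\end{proof}

\section{The Algorithm}

For $w\in\acs\cup\ins$ let $n(w)$ be the number of actions descended from $w$. Following \cite{PST26}, define from the root downwards:
\[
\beta(r):=A,\qquad \beta(v):=\frac{\beta(p(v))}{n(v)}\quad(v\in\ins),\qquad \beta(a):=n(a)\beta(p(a))\quad(a\in\acs\setminus\{r\}).
\]
We need two properties of these weights. First, $\sum_{a\in\ch{v}}\beta(a)=\beta(p(v))$ for each infoset $v$, so $x^*(a):=\beta(a)/A$ is a policy with positive entries. Second, $n(a)=1+\sum_{v\in\ins(a)}n(v)$, so:
\begin{equation}\label{eq:bal}
\frac{1}{\beta(a)}+\sum_{v\in\ins(a)}\frac{1}{\beta(v)}=\frac{n(a)}{\beta(a)}=
\begin{cases}1/\beta(p(a))&\text{if }a\neq r,\\ 1&\text{if }a=r.\end{cases}
\end{equation}

Next we describe the deviations of \cite{ZFS24}. A deviator keeps a position in the real game and a position $b\in\acs$ in a second copy of the tree, both initially $r$. At a real infoset $v$ it has two kinds of option. It may take an action $a\in\ch{v}$. Alternatively it may \emph{query} an infoset $u\in\ins(b)$, in which case $b$ is replaced by the action that the learner's strategy takes at $u$ and the deviator chooses again. Formally, let:
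\[
\ops(v,b):=\ch{v}\cup\ins(b).
\]
A \emph{deviation} $\xi$ consists of a distribution $\xi_{v,b}$ on $\ops(v,b)$ for each $(v,b)\in\ins\times\acs$. For $b\in\acs$, $a\in\acs\setminus\{r\}$ and $u,v\in\ins$, define recursively:
\begin{equation}\label{eq:flow}
\begin{aligned}
M_\xi(r,b)&:=\indi{b=r}, & M_\xi(a,b)&:=M_\xi(p(a),b)\,\xi_{p(a),b}(a),\\
M_\xi(v,b)&:=M_\xi(p(v),b)+k_\xi(v,p(b)),\qquad & k_\xi(v,u)&:=M_\xi(v,p(u))\,\xi_{v,p(u)}(u).
\end{aligned}
\end{equation}
Here and below a term involving $p(r)$ is read as zero. We regard $M_\xi$ as an $\acs\times\acs$ matrix, so that $(M_\xi x)(a)=\sum_{b\in\acs}M_\xi(a,b)x(b)$.

The initial deviation $\rho$ is as follows. If $b$ is final then $\rho_{v,b}(a):=n(a)/n(v)$ for $a\in\ch{v}$. Otherwise:
\[
\rho_{v,b}(a):=\frac{n(a)}{n(v)+1}\quad(a\in\ch{v}),\qquad
\rho_{v,b}(u):=\frac{1}{(n(v)+1)|\ins(b)|}\quad(u\in\ins(b)).
\]
For a function $F$ on $(\acs\cup\ins)\times\acs$ and an option $o\in\ops(v,b)$ we write:
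\[
F(v,b;o):=\begin{cases}F(o,b)&\text{if }o\in\ch{v},\\ \sum_{b'\in\ch{o}}F(v,b')&\text{if }o\in\ins(b).\end{cases}
\]

Let $\eta:=\sqrt{X\iota/(AT)}$. \alg\ stores a matrix $G_t\in\mathbb{R}^{\acs\times\acs}$, with $G_1:=0$. Trial $t$ has four steps.
\begin{enumerate}
\item Working upwards in both copies of the tree, compute for all $a,b\in\acs$ and $v\in\ins$:
\begin{align*}
U_t(a,b)&:=G_t(a,b)+\sum_{v'\in\ins(a)}U_t(v',b),\\
U_t(v,b)&:=-\frac{1}{\eta\beta(v)}\ln\sum_{o\in\ops(v,b)}\rho_{v,b}(o)\exp\big(-\eta\beta(v)U_t(v,b;o)\big).
\end{align*}
\item Define the deviation $\xi^t$ by:
\[
\xi^t_{v,b}(o):=\rho_{v,b}(o)\exp\big(\eta\beta(v)(U_t(v,b)-U_t(v,b;o))\big).
\]
\item Find $x_t\in\pols$ with $M_{\xi^t}x_t=x_t$ and follow it, observing $z_t$ and $\ell_t$.
\item For all $a,b\in\acs$ set:
\[
\hat c_t(a):=\frac{\indi{a=z_t}\ell_t}{x_t(a)+\eta\beta(a)},\qquad G_{t+1}(a,b):=G_t(a,b)+\hat c_t(a)x_t(b).
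\]
\end{enumerate}
Unlike \textsc{TrackEFG}, we attach the exponent $\beta(v)$ to the infoset rather than to the action that was played. All options at $(v,b)$ therefore share one exponent, even when their subtrees differ in size.

It remains to check that the third step can be carried out.

\begin{theorem}\label{th:fix}
For every deviation $\xi$ we have $M_\xi\pols\subseteq\pols$. Moreover $M_\xi$ has a fixed point in $\pols$, which can be found in time $\mathcal{O}(A^3)$.
\end{theorem}

\begin{proof}
We drop the subscript $\xi$. As $\xi_{v,b}$ sums to one, Equation \eqref{eq:flow} gives:
\begin{equation}\label{eq:cons}
\sum_{a\in\ch{v}}M(a,b)+\sum_{u\in\ins(b)}k(v,u)=M(p(v),b)+k(v,p(b)).
\end{equation}
Take $x\in\pols$, multiply by $x(b)$ and sum over $b$. The terms involving $k$ cancel, because $\sum_{b\in\ch{u}}x(b)=x(p(u))$. What is left is $\sum_{a\in\ch{v}}(Mx)(a)=(Mx)(p(v))$. Also $Mx\geq0$ and $(Mx)(r)=1$, so $Mx\in\pols$.

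The matrices $M^j$ are non-negative and send the positive vector $x^*$ into $[0,1]^{\acs}$, so they are bounded uniformly in $j$. If $y=(I-M)w$ and $My=y$ then $jy=(I-M^j)w$ for all $j$, which forces $y=0$. The kernel and range of $I-M$ are hence complementary, and Gaussian elimination gives a decomposition $x^*=x+(I-M)w$ with $Mx=x$. The policies:
\[
\frac1j\sum_{i=0}^{j-1}M^ix^*=x+\frac1j(I-M^j)w
\]
converge to $x$, so $x\in\pols$.
\end{proof}

\section{Analysis}\label{sec:ana}

This section proves Theorem \ref{th:up}. We begin by replacing linear maps with deviations. The first lemma is due to \cite{ZFS24}, and we include a proof in our notation.

\begin{lemma}\label{lem:rep}
For each $\phi\in\Phi$ there is a deviation $\xi$ with $\phi(x)=M_\xi x$ for all $x\in\pols$.
\end{lemma}

\begin{proof}
Call $y\in\mathbb{R}^{\acs}$ \emph{reduced} if $\min_{b\in\ch{u}}y(b)=0$ for every infoset $u$. Any vector can be reduced by visiting the infosets $u$ from the bottom upwards, subtracting the current minimum on $\ch{u}$ from each entry in $\ch{u}$, and adding it to the entry $p(u)$. This does not change $\ip{y}{x}$ for $x\in\pols$. If the original vector is non-negative then so is every amount that is moved.

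Two reduced vectors that define the same function on $\pols$ are equal. To see this let $e$ be their difference, and suppose that $e$ vanishes on the children of all infosets strictly below $u$. Comparing deterministic policies that lead to $u$ and differ only in their choice at $u$ shows that $e$ is constant on $\ch{u}$. This constant is zero, since both minima are zero. By induction $e$ vanishes away from $r$, and then $e(r)=0$ too.

Let $M(a,\cdot)$ be the reduced vector that represents $x\mapsto\phi(x)(a)$. Its entry at $r$ is the minimum of this function on $\pols$, so $M\geq0$. By uniqueness $M(r,b)=\indi{b=r}$. Given $v\in\ins$, reduce the vector $\sum_{a\in\ch{v}}M(a,\cdot)$ and let $k(v,u)\geq0$ be the amount moved at $u$. By uniqueness the result is $M(p(v),\cdot)$, which says precisely that Equation \eqref{eq:cons} holds. Let $M(v,b)$ be the common value of its two sides. Define $\xi_{v,b}$ by dividing the summands on the left by $M(v,b)$, choosing it arbitrarily if $M(v,b)=0$. Then $M$ and $k$ satisfy \eqref{eq:flow}, so $M=M_\xi$.
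\end{proof}

Given a deviation $\xi$ and a matrix $G\in\mathbb{R}^{\acs\times\acs}$, define the \emph{value} $L=L_{\xi,G}$ by:
\[
L(a,b):=G(a,b)+\sum_{v\in\ins(a)}L(v,b),\qquad L(v,b):=\sum_{o\in\ops(v,b)}\xi_{v,b}(o)L(v,b;o).
\]
Each right-hand side involves only pairs in which one coordinate is deeper and the other is unchanged. By \emph{upward induction} we mean induction in decreasing order of the sum of the two depths.

\begin{lemma}\label{lem:path}
For every $\xi$ and $G$ we have:
\[
L_{\xi,G}(r,r)=\sum_{a,b\in\acs}M_\xi(a,b)G(a,b).
\]
\end{lemma}

\begin{proof}
Draw an edge from each pair to each pair on the right of its defining equation, weighted by the coefficient with which it appears. The resulting graph is acyclic. Expanding the recursion, the coefficient of $G(a,b)$ in $L(r,r)$ is the sum, over paths from $(r,r)$ to $(a,b)$, of the product of the edge weights. Splitting paths according to their last edge shows that these path sums satisfy \eqref{eq:flow}.
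\end{proof}

By Equation \eqref{eq:bal}, a single strategy has total weight one. The next lemma says that a deviation weighs no more than $X$ strategies.

\begin{lemma}\label{lem:mass}
For every deviation $\xi$ we have:
\[
\sum_{a,b\in\acs}\frac{M_\xi(a,b)}{\beta(a)}\leq X.
\]
\end{lemma}

\begin{proof}
Let $L$ be the value of $\xi$ for $G(a,b):=1/\beta(a)$. We show by upward induction that $L(v,b)\leq\chi(b)/\beta(v)$ for all $v\in\ins$ and $b\in\acs$. It suffices to bound $L(v,b;o)$ for each option $o$.
\begin{itemize}
\item If $o=a\in\ch{v}$ then, by \eqref{eq:bal} and $\chi(b)\geq1$:
\[
L(a,b)\leq\frac{1}{\beta(a)}+\sum_{v'\in\ins(a)}\frac{\chi(b)}{\beta(v')}\leq\frac{\chi(b)}{\beta(v)}.
\]
\item If $o=u\in\ins(b)$ then:
\[
L(v,b;u)\leq\sum_{b'\in\ch{u}}\frac{\chi(b')}{\beta(v)}=\frac{\chi(u)}{\beta(v)}\leq\frac{\chi(b)}{\beta(v)}.
\]
\end{itemize}
The first calculation, with $a=b=r$, gives $L(r,r)\leq X$. Lemma \ref{lem:path} completes the proof.
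\end{proof}

Let $U_{T+1}$ be defined from $G_{T+1}$ as in the first step of the algorithm.

\begin{lemma}\label{lem:pen}
For every deviation $\xi$ we have:
\[
U_{T+1}(r,r)\leq\sum_{a,b\in\acs}M_\xi(a,b)G_{T+1}(a,b)+\frac{3X\ln A}{\eta}.
\]
\end{lemma}

\begin{proof}
Put $F:=\eta(U_{T+1}-L_{\xi,G_{T+1}})$ and, for $s\geq1$:
\[
E(s,b):=\chi(b)\ln s+2(\chi(b)-1)\ln A.
\]
This is non-negative and increasing in $s$. We show by upward induction that:
\[
\beta(v)F(v,b)\leq E(n(v)+1,b).
\]
Keeping just one term of the sum that defines $U_{T+1}(v,b)$ gives, for each option $o$:
\[
U_{T+1}(v,b)\leq U_{T+1}(v,b;o)+\frac{\ln(1/\rho_{v,b}(o))}{\eta\beta(v)}.
\]
After averaging this over $o\sim\xi_{v,b}$, it is enough to prove for each $o$ that:
\begin{equation}\label{eq:opt}
\beta(v)F(v,b;o)+\ln(1/\rho_{v,b}(o))\leq E(n(v)+1,b).
\end{equation}
\begin{itemize}
\item Let $o=a\in\ch{v}$. Each $v'\in\ins(a)$ has $n(v')+1\leq n(a)$, so by \eqref{eq:bal}:
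\[
F(a,b)=\sum_{v'\in\ins(a)}F(v',b)\leq E(n(a),b)\sum_{v'\in\ins(a)}\frac{1}{\beta(v')}\leq\frac{E(n(a),b)}{\beta(v)}.
\]
Also $\ln(1/\rho_{v,b}(a))\leq\chi(b)\ln((n(v)+1)/n(a))$. Together these give \eqref{eq:opt}.
\item Let $o=u\in\ins(b)$. Since $|\ch{u}|\geq2$ and $\chi(u)\leq\chi(b)$:
\begin{align*}
\beta(v)F(v,b;u)&\leq\chi(u)\ln(n(v)+1)+2(\chi(u)-|\ch{u}|)\ln A\\
&\leq E(n(v)+1,b)-2\ln A.
\end{align*}
As $\rho_{v,b}(u)\geq1/A^2$, this gives \eqref{eq:opt}.
\end{itemize}
Finally, the first calculation with $a=b=r$ gives $F(r,r)\leq E(A,r)\leq3X\ln A$. Now apply Lemma \ref{lem:path}.
\end{proof}

We turn to the change in $U_t(r,r)$ over one trial. A query adds up the values of all its answers without changing the exponent, so it could amplify the second-order term. This does not happen, because the answers share out the probability $x_t(b)$ between them.

\begin{lemma}\label{lem:stab}
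For all $t\in[T]$ we have:
\[
U_{t+1}(r,r)-U_t(r,r)\geq\ell_t-\frac{3\eta}{2}\sum_{a\in\acs}\beta(a)\hat c_t(a).
\]
\end{lemma}

\begin{proof}
Write $x:=x_t$, $z:=z_t$, $\hat c:=\hat c_t(z)$ and $\theta:=\eta\beta(z)$. By \eqref{eq:bal}, every infoset $v$ above $z$ has $\eta\beta(v)\leq\theta$. For $y\in[0,1]$ define:
\[
\psi(y):=-\frac1\theta\ln\left(1-y\big(1-e^{-\theta\hat c}\big)\right).
\]
This function is convex, with $\psi(0)=0$ and $\psi(1)=\hat c$.

Let $D:=U_{t+1}-U_t$, and let $Y$ be the value of $\xi^t$ for the matrix with entries $\indi{a=z}x(b)$. Both $D(w,b)$ and $Y(w,b)$ vanish unless $w$ is an ancestor of $z$. We show by upward induction that every pair $(w,b)$ satisfies:
\begin{equation}\label{eq:ind}
0\leq Y(w,b)\leq x(b)\qquad\text{and}\qquad D(w,b)\geq x(b)\,\psi\!\left(\frac{Y(w,b)}{x(b)}\right)
\end{equation}
where the last expression is read as zero if $x(b)=0$. Only ancestors of $z$ need attention. If $w=z$ then $Y(z,b)=x(b)$ and $D(z,b)=\hat c\,x(b)$, so \eqref{eq:ind} holds. If $w$ is an action strictly above $z$ then both quantities equal those at the child of $w$ that leads to $z$.

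Now let $w=v$ be an infoset above $z$. We claim that each option $o$ satisfies \eqref{eq:ind} with $Y(v,b;o)$ and $D(v,b;o)$ in place of $Y(w,b)$ and $D(w,b)$. For $o\in\ch{v}$ this is the inductive hypothesis. For $o\in\ins(b)$ it follows by summing the hypothesis over $b'\in\ch{o}$ and applying Jensen's inequality, since $\sum_{b'\in\ch{o}}x(b')=x(b)$.

Averaging over $o$ gives the bounds on $Y(v,b)$. By the definition of $\xi^t$:
\[
D(v,b)=-\frac1s\ln\sum_{o\in\ops(v,b)}\xi^t_{v,b}(o)e^{-sD(v,b;o)}\qquad\text{with }s=\eta\beta(v).
\]
This is non-negative, which deals with the case $x(b)=0$. By the power mean inequality the right-hand side is non-increasing in $s$. If $x(b)>0$ we may therefore raise $s$ to $\theta/x(b)$, obtaining:
\begin{align*}
D(v,b)&\geq-\frac{x(b)}{\theta}\ln\sum_{o\in\ops(v,b)}\xi^t_{v,b}(o)\left(1-\frac{Y(v,b;o)}{x(b)}\big(1-e^{-\theta\hat c}\big)\right)\\
&=x(b)\,\psi\!\left(\frac{Y(v,b)}{x(b)}\right).
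\end{align*}
This completes the induction.

By Lemma \ref{lem:path} and the choice of $x$ we have $Y(r,r)=(M_{\xi^t}x)(z)=x(z)$. Hence:
\[
D(r,r)\geq\psi(x(z))\geq\frac{x(z)(1-e^{-\theta\hat c})}{\theta}\geq x(z)\hat c-\frac{\theta}{2}x(z)\hat c^{\,2}.
\]
Since $x(z)\hat c=\ell_t-\theta\hat c\leq1$, the right-hand side is at least $\ell_t-3\theta\hat c/2$.
\end{proof}

The last ingredient is the concentration argument of \cite{Neu15}, applied to each entry of $G_{T+1}$.

\begin{lemma}\label{lem:conc}
With probability at least $1-\delta/2$, all $a,b\in\acs$ satisfy:
\[
G_{T+1}(a,b)\leq\sum_{t\in[T]}c_t(a)x_t(b)+\frac{\iota}{\eta\beta(a)}.
\]
\end{lemma}

\begin{proof}
Fix $a$ and $b$. Put $\gamma:=\eta\beta(a)$ and $w_t:=\indi{z_t=a}\ell_tx_t(b)\in[0,1]$. If $x_t(a)>0$ then:
\[
\gamma\hat c_t(a)x_t(b)\leq\frac{\gamma w_t}{x_t(a)+\gamma w_t}\leq\ln\left(1+\frac{\gamma w_t}{x_t(a)}\right)
\]
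and if $x_t(a)=0$ then $\hat c_t(a)=0$ almost surely. Condition on everything that precedes the play on trial $t$. By \eqref{eq:unb}, the expectation of $\exp(\gamma\hat c_t(a)x_t(b))$ is at most $1+\gamma c_t(a)x_t(b)\leq\exp(\gamma c_t(a)x_t(b))$. Therefore:
\[
\E\Big[\exp\Big(\gamma\sum_{t\in[T]}(\hat c_t(a)-c_t(a))x_t(b)\Big)\Big]\leq1.
\]
Markov's inequality and a union bound over the $A^2$ pairs finish the proof.
\end{proof}

We now combine the lemmas. Since $R\leq T$, we may assume that $T\geq XA\iota$. By the Azuma--Hoeffding inequality, with probability at least $1-\delta/2$:
\[
\sum_{t\in[T]}\ip{c_t}{x_t}\leq\sum_{t\in[T]}\ell_t+\sqrt{T\iota/2}\,.
\]
Suppose that this event and that of Lemma \ref{lem:conc} both occur. Take $b=r$ in Lemma \ref{lem:conc} and note that $\sum_a\beta(a)c_t(a)=A\ip{c_t}{x^*}\leq A$. This gives:
\[
\eta\sum_{t\in[T]}\sum_{a\in\acs}\beta(a)\hat c_t(a)\leq\eta AT+A\iota.
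\]
As $U_1=0$, summing Lemma \ref{lem:stab} over the trials then gives:
\[
\sum_{t\in[T]}\ell_t\leq U_{T+1}(r,r)+\frac32(\eta AT+A\iota).
\]
Take any $\phi\in\Phi$ and represent it as in Lemma \ref{lem:rep}. Lemmas \ref{lem:pen}, \ref{lem:conc} and \ref{lem:mass} yield:
\[
U_{T+1}(r,r)\leq\sum_{t\in[T]}\ip{c_t}{\phi(x_t)}+\frac{X\iota+3X\ln A}{\eta}.
\]
The two events do not depend on $\phi$, and $\ln A\leq\iota/2$. Hence:
\[
R\leq\frac{5X\iota}{2\eta}+\frac{3\eta AT}{2}+\frac{3A\iota}{2}+\sqrt{T\iota/2}\leq6\sqrt{XAT\iota}
\]
where the last step uses $T\geq XA\iota$ and $X\geq2$. Apart from the fixed point, which is covered by Theorem \ref{th:fix}, each step of a trial handles $\mathcal{O}(A^2)$ terms. Theorem \ref{th:up} follows.

\section{The Lower Bound}\label{sec:low}

This section proves Theorem \ref{th:low}. The adversary mixes two environments. The first hides random signs at the final actions. The learner cannot profit from these signs, but a comparator can profit more the more precisely it knows the time. The second environment penalises any learner whose policy does not reveal the time.

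Let $\fin$ be the set of final actions and let $Z:=|\fin|$. Each non-final action has at least two actions as grandchildren, so $Z\geq A/2$. Let $m(w)$ be the number of final actions descended from $w$. Let $x^\circ$ be the policy that takes $a$ at $v$ with probability $m(a)/m(v)$. For $z\in\fin$ let $q(z)$ be the product of $m(v)/m(p(v))$ over the infosets $v$ above $z$. The products telescope, giving $x^\circ(z)q(z)=1/Z$.

Put $\kappa:=1/(1+\ln Z)$. For $z\in\fin$ define $d_z\in\mathbb{R}^{\acs}$ by:
\[
d_z(a):=\kappa x^\circ(a)\left(\indi{a=z}-\frac{\indi{a\text{ is a descendant of }p(z)}}{m(p(z))}\right).
\]

\begin{lemma}\label{lem:tilt}
For every $\fin'\subseteq\fin$ the vector $x^\circ+\sum_{z\in\fin'}d_z$ is a policy. For every $z\in\fin$ we have $q(z)d_z(z)\geq\kappa/(2Z)$.
\end{lemma}

\begin{proof}
We first check that $\sum_{a\in\ch{v}}d_z(a)=d_z(p(v))$ at each infoset $v$. At $v=p(z)$ both sides vanish, because $x^\circ(z)=x^\circ(p(v))/m(v)$. If $v$ is strictly below $p(z)$ then the entries involved are a fixed multiple of those of $x^\circ$. At any other infoset they are all zero. Also $d_z(r)=0$.

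For non-negativity, fix an action $a$ and let $v_1,\dots,v_j$ be the infosets above it, from the top down. Put $m_i:=m(v_i)$ and $e_i:=|\ch{v_i}\cap\fin|$. The entry at $a$ is at least $x^\circ(a)(1-\kappa\sum_ie_i/m_i)$. Since $m_{i+1}\leq m_i-e_i$ we have:
\[
\sum_{i\in[j]}\frac{e_i}{m_i}\leq\sum_{i\in[j]}\ \sum_{l=m_i-e_i+1}^{m_i}\frac1l\leq\sum_{l\in[Z]}\frac1l\leq\frac1\kappa\,.
\]
Finally $q(z)d_z(z)=\kappa(1-1/m(p(z)))/Z$ and $m(p(z))\geq2$.
\end{proof}

Let $\mu^\dag$ send each non-final action to a child infoset that maximises $\chi$. The set $\mks$ of final actions reachable under $\mu^\dag$ has $X$ elements, which we call \emph{markers}. Every policy $x$ has $\sum_{b\in\mks}x(b)=1$.

Let $J\geq1$ be the largest integer with $2^J\leq X$ and $2^{J-1}\leq T$. Define:
\[
P:=2^{J-1},\qquad\tau:=\lfloor T/P\rfloor,\qquad\epsilon:=(1+2\tau/Z)^{-1/2},\qquad\alpha:=\kappa\epsilon/1152.
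\]
The interval $[P\tau]$ is the \emph{block} of level $0$. Each block of level $j<J-1$ is divided into two halves, which are the blocks of level $j+1$. The $P$ blocks of level $J-1$ have length $\tau$ and are called \emph{phases}. There are fewer than $X$ blocks, so we can give each block $I$ its own marker $b_I$.

Before the first trial, each block that is not a phase is \emph{cut} independently with probability $1/(2J)$. A trial is \emph{live} if it belongs to $[P\tau]$ and does not lie in the second half of a cut block. If $t$ is not live then let $f_t:=0$. If $t$ is live then, for $b\in\mks$, let:
\[
f_t(b):=\begin{cases}j/J&\text{if $b=b_I$ for a block $I$ of level $j$ that contains $t$},\\-1&\text{otherwise.}\end{cases}
\]

The adversary also keeps a sign $\sigma_t(z)\in\{-1,1\}$ for each $z\in\fin$. The initial signs are independent and uniform. After trial $t$ the sign at $z_t$ is replaced by a fresh uniform sign, and the other signs are kept. This is the only way in which the adversary adapts.

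The environment on trial $t$ is an equal mixture of the following two.
\begin{itemize}
\item Each non-final action $a$ moves, independently, to $v\in\ins(a)$ with probability $m(v)/m(a)$. Each final action $z$ moves to a leaf of loss $(1-\sigma_t(z))/2$.
\item The non-final actions follow $\mu^\dag$. Each marker $b$ moves to a leaf of loss $1$ with probability $(1-\alpha f_t(b))/2$, and to a leaf of loss $0$ otherwise.
\end{itemize}
In both cases $z_t\in\fin$. Put $h_t(z):=q(z)\sigma_t(z)$, and extend $h_t$ and $f_t$ to $\acs$ by zero. Then every policy $x$ has:
\begin{equation}\label{eq:loss}
\ip{c_t}{x}=\frac12-\frac14\ip{h_t+\alpha f_t}{x}.
\end{equation}

Let $\mathcal{G}_t$ be the $\sigma$-field generated by the cuts, the random seed with which the learner chooses its policies, the first $t$ plays, and the signs discarded after those plays. Then $x_t$ is $\mathcal{G}_{t-1}$-measurable. We will use Burkholder's weak-type inequality \cite[Theorem 3.1]{Bur73}: if a finite martingale starts at zero, has increments $\Delta_i$ and has final value $S$, then for all $\omega>0$:
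\begin{equation}\label{eq:burk}
\omega\,\PP\Big[\sum_i\Delta_i^2\geq\omega^2\Big]\leq3\,\E[|S|].
\end{equation}

\begin{lemma}\label{lem:mart}
Let $w_t(z)$ be bounded and $\mathcal{G}_{t-1}$-measurable, and let $S:=\sum_{t\in[T]}\sum_{z\in\fin}w_t(z)\sigma_t(z)$. The \emph{coefficient} of a sign drawn at $z$ is the sum of $w_t(z)$ over the trials on which that sign is in use. Let $Q$ be the sum of the squares of all the coefficients. Then $\E[S]=0$ and, for all $\omega>0$:
\[
\E[S_+]\geq\frac{\omega}{6}\,\PP[Q\geq\omega^2].
\]
\end{lemma}

\begin{proof}
On trial $t$ the route to $z_t$ does not depend on the current signs, and the loss depends on them only through $\sigma_t(z_t)$, which is then discarded. So, by induction on $t$, the vector $\sigma_t$ is uniformly distributed given $\mathcal{G}_{t-1}$ and $z_t$, and $\sigma_{t+1}$ is uniformly distributed given $\mathcal{G}_t$.

List the signs discarded after trials $1,\dots,T$, followed by the $Z$ signs that remain. The coefficient of the sign discarded after trial $t$ is determined by $\mathcal{G}_{t-1}$ and $z_t$. The coefficients of the remaining signs are determined by $\mathcal{G}_T$. Hence the products of the signs with their coefficients, in this order, are martingale increments, and they sum to $S$. It follows that $\E[S]=0$ and $\E[S_+]=\E[|S|]/2$. Now apply \eqref{eq:burk}.
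\end{proof}

For a marker $b$ and a policy $y$ define:
\[
\Gamma_b(y):=\sum_{t\in[T]}x_t(b)\left(\frac{\ip{h_t}{y}}{\alpha}+\ip{f_t}{y}-f_t(b)\right),\qquad g_b:=\E\Big[\max_{y\in\pols}\Gamma_b(y)\Big].
\]

\begin{lemma}\label{lem:dec}
We have $\E[R]\geq(\alpha/4)\sum_{b\in\mks}g_b$. Also, if $b'$ is a marker that is determined by the cuts alone, then:
\begin{equation}\label{eq:swap}
g_b\geq\E\Big[\sum_{t\in[T]}x_t(b)(f_t(b')-f_t(b))\Big].
\end{equation}
In particular $g_b\geq0$.
\end{lemma}

\begin{proof}
For any policies $(y_b)_{b\in\mks}$ the map $\phi(x):=\sum_{b\in\mks}x(b)y_b$ belongs to $\Phi$. By \eqref{eq:loss}:
\[
\sum_{t\in[T]}\ip{c_t}{x_t-\phi(x_t)}=\frac\alpha4\sum_{b\in\mks}\Gamma_b(y_b)-\frac14\sum_{t\in[T]}\ip{h_t}{x_t}.
\]
The last sum has mean zero by Lemma \ref{lem:mart}. Maximising over the $y_b$ gives the first claim.

For the second, let $y$ be a policy with $y(b')=1$, chosen as a function of $b'$. Then $\ip{f_t}{y}=f_t(b')$. Since $y$ is $\mathcal{G}_0$-measurable, Lemma \ref{lem:mart} shows that $\sum_tx_t(b)\ip{h_t}{y}$ has mean zero. Taking $b'=b$ gives $g_b\geq0$.
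\end{proof}

Let $\Nin_b$ be the sum of $x_t(b)$ over the live trials in the block of $b$, with $\Nin_b:=0$ if $b$ has no block. Let $\Nout_b$ be the sum of $x_t(b)$ over all other live trials. The marker of the level $0$ block always has $f_t=0$. Using it as $b'$ in \eqref{eq:swap} gives, for every marker $b$:
\begin{equation}\label{eq:out}
\E[\Nout_b]\leq g_b+\E[\Nin_b].
\end{equation}

\begin{lemma}\label{lem:long}
If $b$ is the marker of a block that is not a phase then $\E[\Nin_b]\leq7J^3g_b$.
\end{lemma}

\begin{proof}
Let the block be $I$, with halves $I_1$ and $I_2$, and split $\Nin_b=N_1+N_2$ accordingly. Outside $I$ the markers of $I$, $I_1$ and $I_2$ all have the same value of $f_t$.

First take $b'$ in \eqref{eq:swap} to be $b_{I_1}$ if $I$ is cut, and $b$ otherwise. If $I$ is cut then $I_2$ has no live trials. Whether $I$ is cut has no effect before $I_2$ begins, so it is independent of $N_1$. Hence:
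\[
g_b\geq\frac{1}{2J}\cdot\frac{\E[N_1]}{J}.
\]
Next take $b':=b_{I_2}$, which gives:
\[
g_b\geq\frac{\E[N_2]}{J}-2\,\E[N_1].
\]
So $\E[N_1]\leq2J^2g_b$ and $\E[N_2]\leq(J+4J^3)g_b$. Adding these proves the lemma.
\end{proof}

\begin{lemma}\label{lem:short}
If $b$ is the marker of a phase then $\E[\Nin_b]\leq g_b+3\tau/16$.
\end{lemma}

\begin{proof}
Let the phase be $I$. For $z\in\fin$ put:
\[
S_z:=\sum_{t\in[T]}x_t(b)\ip{h_t}{d_z}
\]
and let $Q_z$ be the associated sum of squares from Lemma \ref{lem:mart}. Let $\nu_z$ be the number of trials $t\in I$ with $z_t=z$. At most $\nu_z+1$ signs are used at $z$ during $I$. By Lemma \ref{lem:tilt} their coefficients in $S_z$ are non-negative and sum to at least $\kappa\Nin_b/(2Z)$. The Cauchy--Schwarz inequality gives:
\[
\sqrt{Q_z}\geq\frac{\kappa\Nin_b}{2Z\sqrt{\nu_z+1}}.
\]
Since $\sum_z\nu_z=\tau$, at least $Z/2$ final actions have $\nu_z\leq2\tau/Z$. So whenever $\Nin_b\geq\tau/16$, at least $Z/2$ final actions have $\sqrt{Q_z}\geq\omega$, where $\omega:=\kappa\epsilon\tau/(32Z)$. By Lemma \ref{lem:mart} and the bound $\Nin_b\leq\tau$:
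\[
\sum_{z\in\fin}\E[(S_z)_+]\geq\frac{\omega Z}{12}\,\PP[\Nin_b\geq\tau/16]=3\alpha\tau\,\PP[\Nin_b\geq\tau/16]\geq3\alpha\left(\E[\Nin_b]-\frac{\tau}{16}\right).
\]

Now let $y:=x^\circ+\sum_{z\in\fin}\indi{S_z>0}d_z$, which is a policy by Lemma \ref{lem:tilt}. By Lemma \ref{lem:mart} the contribution of $x^\circ$ has mean zero, so:
\[
\E\Big[\sum_{t\in[T]}x_t(b)\ip{h_t}{y}\Big]=\sum_{z\in\fin}\E[(S_z)_+].
\]
The difference $\ip{f_t}{y}-f_t(b)$ is at least $-2$ on the live trials of $I$, and is non-negative on all other trials. Therefore:
\[
g_b\geq\E[\Gamma_b(y)]\geq3\left(\E[\Nin_b]-\frac{\tau}{16}\right)-2\,\E[\Nin_b]
\]
which is the claim.
\end{proof}

It remains to add up over the markers. The sum of $\Nin_b+\Nout_b$ over $\mks$ is the number of live trials, and each trial in $[P\tau]$ is live with probability at least $1/2$. By \eqref{eq:out} and Lemmas \ref{lem:long} and \ref{lem:short}:
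\[
\frac{P\tau}{2}\leq\sum_{b\in\mks}\big(g_b+2\,\E[\Nin_b]\big)\leq15J^3\sum_{b\in\mks}g_b+\frac{3P\tau}{8}.
\]
As $P\tau\geq T/2$, Lemma \ref{lem:dec} now gives:
\[
\E[R]\geq\frac{\alpha T}{960J^3}=\frac{\epsilon T}{1152\cdot960\,(1+\ln Z)J^3}.
\]
By the choice of $J$, either $P>X/4$ or $\tau=1$. In the first case $2\tau/Z\leq16T/(XA)$, and in the second $2\tau/Z\leq1$. In both cases:
\[
\epsilon T\geq\frac{\min\{T,\sqrt{XAT}\}}{\sqrt{17}}.
\]
Since $J\leq\log_2X$ and $1+\ln Z\leq2\ln A$, this proves Theorem \ref{th:low}.

\end{document}
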